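# Bandit Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online monotone optimization replaces the convex loss of online learning by the path integral of a monotone map. This paper determines its minimax regret when the learner observes one scalar loss per round and never sees the map. In dimension $n$, against an adaptive adversary and for horizons $T\ge n^4$, the regret is $n^{3/2}\sqrt T$ up to logarithmic factors. The upper bound holds on every convex body and for all monotone maps with bounded path integrals. It needs no potential, smoothness or strong monotonicity. The lower bound already holds for convex losses, so the passage from convexity to monotonicity costs at most logarithms. The usual reduction to linear losses cannot give this result: linearized regret is $\Omega(T^{3/4})$ even in one dimension.

## Introduction

Gemp and Mahadevan [1, 2] proposed measuring the regret of a team of learners by integrating a monotone map along the segment from a comparator to the team's prediction. They argued that monotonicity marks the true extent of online convex optimization. Their evidence, like that of later work [3], is that the integral is bounded by a linear loss, so gradient methods apply unchanged. The claim is really tested only where linearization fails. The main such setting is bandit feedback.

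For convex losses, gradient estimation gives regret $T^{3/4}$ [4], and reaching $\sqrt T$ took a decade [5, 6, 7]. Lattimore [8] proved a nonconstructive bound $\tilde O(n^{5/2}\sqrt T)$. Lattimore and György [9] obtained $\tilde O(n^{3/2}\sqrt T)$ for a fixed unconstrained loss by a Gaussian Newton method. Fokkema, van der Hoeven, Lattimore and Mayo [10] extended that method to constrained adversarial losses, with regret $\tilde O(n^{7/2}\sqrt T)$. These analyses use convexity of the loss function. The path integral of a monotone map is in general not convex, and is not a difference of values of any function.

Bandit learning in monotone games has been studied with individual payoffs as feedback. The $T^{-1/2}$ rates in [11, 12] assume smoothness and strong monotonicity. Continuous dueling bandits [13, 14] use comparisons between two points, but assume an underlying convex cost. To our knowledge, no $\sqrt T$ bound was known for general monotone maps with only the loss of [1] as feedback.

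We give an algorithm with regret $\tilde O(n^{3/2}\sqrt T)$ and a matching lower bound. Gaussian exploration with Newton updates is taken from [9, 10], and restarting once regret is negative from [6, 7, 15]. Three further ingredients replace convexity:

- an unbiased estimate of the smoothed map and its symmetric Jacobian from a single path integral;
- a quadratic upper bound on the expected path integral, valid for comparators at any distance;
- a restart test that needs only the accumulated curvature.

For convex losses our bound improves those of [8, 10]. That special case is moving quickly (see [16]), and we claim no priority for it. Our subject is the general monotone case.

Section 1 collects tools. Section 2 states the framework and results. Section 3 derives the algorithm, and Section 4 proves the lower bound.

## 1 Technical Background

We write $\|\cdot\|$ for the Euclidean or operator norm, $B$ for the closed unit ball, $\|x\|_A^2=x^\top Ax$, and $\operatorname{sym}M=(M+M^\top)/2$. The polar of a set $\mathcal Y$ is $\mathcal Y^\circ=\{a:\langle a,y\rangle\le1\ \forall y\in\mathcal Y\}$. The letters $c,C$ denote positive absolute constants.

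A map $F$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. For a set-valued map we fix a selection. The path integral from $u$ to $x$ is
$$\Phi(x,u)=\int_0^1\psi(\tau)\,d\tau,\qquad \psi(\tau)=\langle F(x+\tau(u-x)),\,x-u\rangle .$$
If $F$ is a subgradient map of a convex $f$, then $\Phi(x,u)=f(x)-f(u)$. We also use
$$\Phi^\sharp(x,u)=2\int_0^{1/2}\psi(\tau)\,d\tau=2\,\Phi\big(x,\tfrac{x+u}2\big).$$
Monotonicity makes $\psi$ nonincreasing, so
$$\langle F(u),x-u\rangle\le\Phi(x,u)\le\Phi^\sharp(x,u)\le\langle F(x),x-u\rangle. \tag{1}$$

We use four standard facts.

**Extension** (Debrunner and Flor [17], with Zorn's lemma). A monotone map from a subset of $\mathbb R^n$ into $B$ extends to a monotone map $\mathbb R^n\to B$. Such a map is continuous almost everywhere.

**John's theorem.** Every convex body has an affine image $\mathcal X$ with $B\subset\mathcal X\subset nB$.

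**Gaussian concentration.** If $\gamma$ is $L$-Lipschitz and $Z\sim N(0,I)$, then $\Pr(\gamma(Z)>\mathbb E\gamma(Z)+Lr)\le e^{-r^2/2}$.

**Freedman's inequality** [18]. Take at most $T$ martingale differences, bounded by $b$ and with conditional variances at most $V$. With probability at least $1-2e^{-r}$, their sum has modulus at most $C(\sqrt{TVr}+br)$.

Under a change of variables $x=m+Mv$, we replace $F$ by $M^\top F(m+Mv)$. This preserves monotonicity and path integrals.

## 2 New Framework

---
**Algorithm 1** Bandit Monotone Optimization (BMO)

input: a convex body $\mathcal X\subset\mathbb R^n$

**for** $t=1,\dots,T$:

1. Knowing the past, the adversary secretly picks a monotone $F_t:\mathcal X\to\mathbb R^n$ with $|\Phi_t|\le1$, and a measurable $c_t:\mathcal X\to[-1,1]$.
2. The learner picks a reference vector $o_t\in\mathcal X$ and a prediction $x_t\in\mathcal X$.
3. The learner observes only the loss $y_t=c_t(o_t)+\Phi_t(x_t,o_t)$.

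---

This is the loss of [1], with reference scalar $c_t(o_t)$, except that the learner chooses the reference vector. We also allow noise: $y_t$ may be any variable in $[-2,2]$ with the stated mean, conditionally on everything that precedes it. The regret is that of [1], taken against every comparator:
$$\operatorname{regret}_T=\sup_{u\in\mathcal X}\sum_{t=1}^T\Phi_t(x_t,u).$$

Let $f_t:\mathcal X\to[0,1]$ be convex with subgradient map $F_t$, and set $c_t=f_t$. Then $y_t=f_t(x_t)$ whatever $o_t$ is. So one-point bandit convex optimization is a special case of BMO.

Throughout, $\delta\in(0,1)$ and $\ell=C_0\log(2nT/\delta)$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *For every convex body there is a learner such that, against every adversary, with probability at least $1-\delta$,*
$$\operatorname{regret}_T\le \ell^{10}\,n^{3/2}\sqrt T .$$
*On the same event, the bound also holds with $o_t$ in place of $x_t$.*

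**Theorem 2.** *Let $\delta=1/2$ and $\ell^2\le n\le T^{1/4}$, and let $\mathcal X$ be a Euclidean ball. There is a randomized adaptive adversary, using only convex losses and noiseless feedback, against which every learner has*
$$\operatorname{regret}_T\ge n^{3/2}\sqrt T/(40\ell)$$
*with probability at least $1/2$.*

For $n<\ell^2$, the usual $\Omega(\sqrt T)$ bound for linear losses already matches Theorem 1 up to logarithms. The minimax regret is therefore $\tilde\Theta(n^{3/2}\sqrt T)$ whenever $T\ge n^4$.

Theorem 1 has two immediate applications.

*Variational inequalities.* If $F_t=F$ for all $t$, then (1) shows that the average prediction $\bar x$ satisfies $\sup_u\langle F(u),\bar x-u\rangle\le\operatorname{regret}_T/T$. So $\tilde O(n^3/\varepsilon^2)$ noisy scalar measurements solve any monotone variational inequality with $|\Phi|\le1$ to gap $\varepsilon$.

*Intransitive preferences.* Suppose $o$ beats $x$ in a duel with probability $(1+\Phi_t(x,o))/2$. These preferences may contain cycles and may change adversarially. One bit per round gives both contestants regret $\tilde O(n^{3/2}\sqrt T)$.

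### 2.1 Discussion of Losses and Regret in BMO

The losses can be far from convex. The map $F(x)=x+(k^{-1}\cos kx_2,\,0)$ is monotone, being the identity plus a 1-Lipschitz map. Its loss
$$\Phi(x,0)=\tfrac12\|x\|^2+x_1\frac{\sin kx_2}{k^2x_2}$$
has second derivative $1-k/3$ in $x_2$ at $(1,0)$.

One might hope to work with the linear bound in (1), or to keep the reference vector fixed. Neither is possible, as Section 6.2 proves.

**Proposition 3.**

*(a) Let $\mathcal X=[-1,1]$. For every learner there is a fixed map, observed with noise, for which*
$$\mathbb E\sup_u\sum_t\langle F(x_t),x_t-u\rangle\ge T^{3/4}/11.$$

*(b) Let $\mathcal X$ be the unit disc. For every learner with $o_t\equiv0$ there is a fixed affine map for which $\mathbb E\operatorname{regret}_T\ge T/10$.*

## 3 Derivation of a No-Regret Algorithm

Assume $B\subset\mathcal X\subset nB$, and set
$$R=n\ell^8,\qquad K=R\ell^4,\qquad \eta=\frac{R}{\ell^2\sqrt{nT}},\qquad \epsilon=e^{-\ell/10}.$$
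The bound in Theorem 1 equals $R^2/\eta$. Regret never exceeds $T$, so we may assume $R^2/\eta\le T$. Then
$$T\ge\ell^{20}n^3,\qquad \eta\le 1/(n\ell^4),\qquad K\le T.$$
The constants $C$ below do not depend on $C_0$. We choose $C_0$ last, so that $\ell$ exceeds any required constant and $\epsilon$ is below any required negative power of $2nT/\delta$.

### 3.1 Estimating the Map from One Path Integral

Draw independent $z,\xi\sim N(0,I_n)$ and $s,s'\sim N(0,1)$. Put
$$X=z+s\xi,\qquad X'=z+s'\xi,\qquad w=\xi-sz,\qquad b=sw+z .$$
Thus $X$ and $X'$ are exchangeable points on a random line. For a monotone $F:\mathbb R^n\to B$, define
$$g=\mathbb EF(X),\qquad S=\operatorname{sym}\mathbb E[F(X)X^\top]. \tag{2}$$
Note that $\|g\|\le1$ and $\|S\|\le2$.

**Lemma 4.** *Let $c_0$ be any bounded measurable function and let $y=c_0(X')+\Phi(X,X')$. Then*
$$\mathbb E[y\,b]=g,\qquad \mathbb E\big[y\operatorname{sym}(bX^\top-w\xi^\top)\big]=S.$$

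*Proof.* Fix $z,\xi,s'$. As a function of $s$, $y$ is Lipschitz with derivative $\langle F(X),\xi\rangle$ almost everywhere. For a polynomial $W(s)$, Gaussian integration by parts gives
$$\mathbb E[y\,(sW-W')]=\mathbb E[\langle F(X),\xi\rangle W].$$
For $W=w$ we have $sW-W'=b$. For $W=wX^\top$ we have $sW-W'=bX^\top-w\xi^\top$.

Given $s$, the vectors $w$ and $X$ are independent Gaussians with covariance $(1+s^2)I$, and $\xi=(w+sX)/(1+s^2)$. Hence $\mathbb E[w\xi^\top\mid X,s]=I$. After averaging over all variables, the two right-hand sides are $\mathbb EF(X)$ and $\mathbb E[F(X)X^\top]$. ∎

### 3.2 A Quadratic Bound on the Path Integral

The next lemma retains the curvature that linearization discards.

**Lemma 5.** *Let $F:\mathbb R^n\to B$ be monotone. Then $S\succeq0$. For every $v\in\mathbb R^n$ and $0\le\lambda\le\ell^{-3}/\max(n,\|v\|)$,*
$$\mathbb E\,\Phi^\sharp(X,v)\le 2\operatorname{tr}S-\langle g,v\rangle-\lambda\,v^\top Sv+\epsilon\|v\| .$$

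*Proof.* By mollification and dominated convergence, we may assume that $F$ is smooth with bounded derivative. Let $M=\operatorname{sym}DF\succeq0$.

Condition on $s$. Then $X\sim N(0,\sigma^2I)$ with $\sigma^2=1+s^2$. Write $g_s,S_s$ for the conditional versions of (2). Integration by parts gives $S_s=\sigma^2\mathbb EM(X)\succeq0$.

Let $X_\tau=(1-\tau)X+\tau v$, with density $p_\tau$, and let $\psi(\tau)=\langle F(X_\tau),X-v\rangle$. Put $\tau_0=\ell^{3/2}\lambda\le1/4$. Since $\psi$ is nonincreasing,
$$\Phi^\sharp(X,v)\le\psi(0)-\tfrac12\big(\psi(0)-\psi(\tau_0)\big),\qquad \mathbb E\psi(0)=\operatorname{tr}S_s-\langle g_s,v\rangle. \tag{3}$$
Also, since $v-X_\tau=(1-\tau)(v-X)$,
$$-\psi'(\tau)\ge(v-X_\tau)^\top M(X_\tau)(v-X_\tau).$$

Suppose first that $s^2\le\ell$. Let $e$ be a unit vector parallel to $v$, and define
$$q(x)=\frac{\|x\|^2/n+\langle x,e\rangle^2}{\sigma^2},\qquad \mathcal G=\{q\le8\ell\}.$$
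For $x\in\mathcal G$ and $\tau\le\tau_0$,
$$\log\frac{p_\tau(x)}{p_0(x)}\ge-\frac{C}{\sigma^2}\big(\tau\|x\|^2+\tau|\langle x,v\rangle|+\tau^2\|v\|^2\big)\ge-C\ell^{-1/2}.$$
So $p_\tau\ge p_0/2$ on $\mathcal G$.

The function $e^{q/8}p_0$ is a constant, at most $\sqrt2$, times a Gaussian density $\tilde p$ with covariance $\succeq I$. Since $\operatorname{tr}M=\operatorname{div}F\ge0$ and $\|F\|\le1$,
$$\int_{\mathcal G^c}(\operatorname{tr}M)\,p_0\le\sqrt2\,e^{-\ell}\int(\operatorname{div}F)\,\tilde p\le\sqrt2\,e^{-\ell}\int\|\nabla\tilde p\|\le\sqrt{2n}\,e^{-\ell}.$$

We have $(v-x)^\top M(v-x)\ge\frac12v^\top Mv-\|x\|^2\operatorname{tr}M$, and $\|x\|^2\le8n\ell\sigma^2$ on $\mathcal G$. Therefore
$$-\mathbb E\psi'(\tau)\ge\frac12\int_{\mathcal G}(v-x)^\top M(v-x)\,p_0\ge\frac{v^\top S_sv}{8\ell}-4n\ell\operatorname{tr}S_s-\sqrt{2n}\,e^{-\ell}\|v\|^2 .$$
Integrate over $[0,\tau_0]$ and insert the result in (3). Because $\tau_0/(16\ell)\ge\lambda$, $2\tau_0n\ell\le1$ and $\tau_0\|v\|\le1$, the claimed inequality holds conditionally on $s$, with error $\epsilon\|v\|/2$.

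If $s^2>\ell$, use $\Phi^\sharp\le\psi(0)$ and $\lambda v^\top S_sv\le\lambda\sigma\|v\|^2\le\sigma\|v\|$. The inequality then holds conditionally with error $\sigma\|v\|$. Since $\mathbb E[\sigma1_{\{s^2>\ell\}}]\le\epsilon/2$, averaging over $s$ finishes the proof. ∎

### 3.3 The Algorithm

The learner keeps an affine function $\Lambda$ and a quadratic function $P$. They determine the center and shape of its exploration. When the exploration does not fit inside $\mathcal X$, the learner takes a *virtual* step against a known convex function, without using a round.

---
**Algorithm 2** Bandit Monotone Newton

Begin an epoch with $\Lambda(u)=0$ and $P(u)=\|u\|^2$. Repeat until $T$ rounds have been played:

1. Let $\Psi=\Lambda+\frac12P$, $m=\arg\min\Psi$ and $A=\nabla^2\Psi$. If $P(m)\ge R^2$, begin a new epoch.
2. Let $v(u)=A^{1/2}(u-m)$, $\mathcal Y=v(\mathcal X)$ and $\gamma(x)=\max\{\langle a,x\rangle:a\in\mathcal Y^\circ\cap B\}$.
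3. *Virtual step.* If $\mathbb E\gamma(X)\ge\ell^{-2}$, let $(\hat g,\hat S)$ be the pair (2) for a subgradient map of $\gamma$.
4. *Real step.* Otherwise draw $z,\xi,s,s'$. Call the draw *good* if $s^2,s'^2\le\ell$, $\ \|z\|^2,\|\xi\|^2\le n\ell$, and $X,X'\in\frac12\mathcal Y$.
   - If it is good, play $x_t=v^{-1}(X)$ and $o_t=v^{-1}(X')$. Set $\hat g=y_tb$ and $\hat S=y_t\operatorname{sym}(bX^\top-w\xi^\top)$.
   - If not, play $x_t=o_t=m$ and set $\hat g=0$, $\hat S=0$.
5. Add $\eta\langle\hat g,v(\cdot)\rangle$ to $\Lambda$, and add $\frac\eta K\,v(\cdot)^\top\hat S\,v(\cdot)$ to $P$.

If the total number of virtual steps reaches $T$, give up and play $0$ thereafter.

---

There are at most $2T$ steps. Each uses linear algebra and Gaussian integrals determined by the known body. We treat these integrals as exact.

In every step, $\|\hat g\|^2\le Cn\ell^3$ and $\|\hat S\|\le n\ell^3$. Number the steps of an epoch by $j=1,2,\dots$, with subscript $j$ denoting the state before step $j$. Then $A_{j+1}\succeq A_j/2\succ0$, so the minimizers exist. Since $v_j(m_j)=0$, completing the square gives
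$$0\le\min\Psi_j-\min\Psi_{j+1}=\tfrac12\|m_{j+1}-m_j\|^2_{A_{j+1}}\le\eta^2\|\hat g_j\|^2\le1. \tag{4}$$

For a real step in round $t$, let $\rho(u)=\mathbb E\,\Phi^\sharp_t(x_t,u)$. Here and in the next lemma, expectations are conditional on the past, $F_t$ and $c_t$. By symmetry, $\rho(u)=\mathbb E\,\Phi^\sharp_t(o_t,u)$ as well. For a virtual step let $\rho=0$. Always $|\rho|\le2$.

**Lemma 6.** *Real steps play points of $\mathcal X$. For each step there are $g$ and $S\succeq0$, with $\|S\|\le2$, such that $\|\mathbb E\hat g-g\|\le\epsilon$ and $\|\mathbb E\hat S-S\|\le\epsilon$. In a virtual step, $(g,S)=(\hat g,\hat S)$. For all $u\in\mathcal X$, with $v=v(u)$ and $0\le\lambda\le\ell^{-3}/\max(n,\|v\|)$,*
$$\rho(u)\le2\ell^2\operatorname{tr}S-\langle g,v\rangle-\lambda v^\top Sv+2\epsilon(1+\|v\|). \tag{5}$$

*Proof.* The function $\gamma$ is nonnegative, sublinear and 1-Lipschitz, and $\gamma\le1$ on $\mathcal Y$.

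In a virtual step, Euler's identity gives $\operatorname{tr}S=\mathbb E\gamma(X)\ge\ell^{-2}$. The path integral of the subgradient map therefore satisfies
$$\Phi^\sharp(X,v)\ge\gamma(X)-\gamma(v)\ge-1\ge-\ell^2\operatorname{tr}S.$$
Lemma 5 now gives (5).

In a real step, let $Z\sim N(0,I)$. Each $a\in\mathcal Y^\circ\cap B$ satisfies
$$\|a\|/\sqrt{2\pi}=\mathbb E\langle a,Z\rangle_+\le\mathbb E\gamma(Z)\le\mathbb E\gamma(X)<\ell^{-2}.$$
Since $\mathcal Y^\circ$ is convex and contains $0$, it follows that $\mathcal Y^\circ\subset3\ell^{-2}B$. By separation, $4B\subset\mathcal Y$, and in particular $m\in\mathcal X$. Moreover, $\gamma$ is the Minkowski functional of $\mathcal Y$ and is $3\ell^{-2}$-Lipschitz.

Given $s^2\le\ell$, Gaussian concentration shows that $\gamma(X)\le C/\ell\le1/2$ except with probability $e^{-\ell/2}$. The same holds for $X'$. With the usual Gaussian tail bounds, the draw is good except with probability $Ce^{-\ell/4}$.

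Express $F_t$ in the coordinates $v$. If $x\in\frac34\mathcal Y$ and $e\in B$, then $x+e\in\mathcal Y$, and (1) gives $\langle F_t(x),e\rangle\le\Phi_t(x+e,x)\le1$. So $F_t$ maps $\frac34\mathcal Y$ into $B$. Extend this restriction to a monotone $F:\mathbb R^n\to B$, extend $c_t$ by zero, and define $g,S$ by (2).

On a good draw, the segments $[X,X']$ and $[X,(X+v)/2]$ lie in $\frac34\mathcal Y$. There the true path integrals agree with those of $F$. By Cauchy–Schwarz, bad draws change the expectations in Lemma 4 by at most $Cn^{3/2}e^{-\ell/8}\le\epsilon$, and the one in Lemma 5 by at most $\epsilon(1+\|v\|)$. ∎

The estimation errors are controlled by the following lemma, proved in Section 6.1.

**Lemma 7.** *With probability at least $1-\delta$, the following hold for every interval $\mathcal I$ of rounds, played by real steps, in which $A_t\preceq2T^2I$.*

*(a) If $\|u\|\le5R$ and $\|v_t(u)\|\le10R$ for all $t\in\mathcal I$, then*
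$$\Big|\sum_{\mathcal I}\langle\hat g_t-g_t,v_t(u)\rangle\Big|\le CR\sqrt{nT\ell},\qquad \Big|\sum_{\mathcal I}v_t(u)^\top(\hat S_t-S_t)v_t(u)\Big|\le CR^2\sqrt{nT\ell}.$$

*(b) For all $u\in\mathcal X$, $\ \sum_{\mathcal I}\big(\Phi^\sharp_t(x_t,u)-\rho_t(u)\big)\le C\sqrt{nT\ell}$, and likewise for $o_t$.*

### 3.4 Regret of an Epoch

**Lemma 8.** *On the event of Lemma 7, after any step $j$ of an epoch and for all $u\in\mathcal X$,*
$$\eta\sum_{i\le j}\rho_i(u)\le R^2/16 .$$
*If a restart follows step $j$, the left side is at most $-R^2/10$. The epoch contains at most $4R^2/(\ell\eta)$ virtual steps.*

*Proof.* Define $\bar\Lambda_j,\bar P_j,\bar A_j$ like $\Lambda_j,P_j,A_j$, with $(g_i,S_i)$ in place of the estimates and with the same functions $v_i$. Thus
$$\bar P_j(u)=\|u\|^2+\frac\eta K\sum_{i<j}v_i(u)^\top S_iv_i(u).$$
Since $S_i\succeq0$, the function $N_j=\sqrt{\bar P_j}$ is nondecreasing in $j$. It is the Euclidean norm of an affine map whose linear part has norm $\|\cdot\|_{\bar A_j}$. Hence
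$$|N_j(u)-N_j(u')|\le\|u-u'\|_{\bar A_j}\le N_j(u)+N_j(u'). \tag{6}$$

We show by induction that, whenever step $i$ is executed,
$$\tfrac12\bar A_i\preceq A_i\preceq2\bar A_i,\qquad N_i(m_i)\le2R,\qquad \bar A_i\preceq T^2I. \tag{7}$$
This is clear for $i=1$. Assume it for all $i\le j$. Below, $m,A,P,\Lambda,\Psi,N$ and their barred versions without a subscript have index $j+1$. By (6) and (7),
$$\|v_i(u)\|\le\sqrt2\,(N(u)+2R)\qquad(i\le j,\ u\in\mathbb R^n). \tag{8}$$

*Step 1: total curvature.* We have $\bar A_{i+1}=\bar A_i+\frac\eta KA_i^{1/2}S_iA_i^{1/2}$. By (7), $\bar A\preceq2T^2I$ and
$$\log\frac{\det\bar A_{i+1}}{\det\bar A_i}\ge\log\Big(1+\frac{\eta}{2K}\operatorname{tr}S_i\Big)\ge\frac\eta{4K}\operatorname{tr}S_i .$$
Summing gives
$$\eta\sum_{i\le j}\operatorname{tr}S_i\le4Kn\ell=4R^2/\ell^3. \tag{9}$$
Each virtual step has $\operatorname{tr}S_i\ge\ell^{-2}$, which gives the stated count. In particular $j\le2T$, and (4) yields
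$$0\ge\min\Psi\ge-C\eta^2Tn\ell^3=-CR^2/\ell. \tag{10}$$

*Step 2: accuracy of the estimates.* Let $\mathcal E=\{u:\|u-m_j\|_{\bar A}\le3R\}$. Since $N(m_j)=N_j(m_j)\le2R$, every $u\in\mathcal E$ has $\|u\|\le N(u)\le5R$. By (8), it also has $\|v_i(u)\|\le10R$ for $i\le j$. Lemma 7(a) gives
$$|\Lambda-\bar\Lambda|+|P-\bar P|\le CR^2/\sqrt\ell\quad\text{on }\mathcal E. \tag{11}$$
Take second differences of $P-\bar P$ at $m_j$ and $m_j\pm e$, where $\|e\|_{\bar A}=3R$. They give $|e^\top(A-\bar A)e|\le CR^2/\sqrt\ell$, which proves the first part of (7) for $j+1$.

By (4), $m\in\mathcal E$. If no restart follows, (11) gives $N(m)\le2R$, the second part of (7). If a restart follows, (11) gives $N(m)\ge0.99R$.

*Step 3: the linear term.* We have $-\Lambda=\frac12P-\Psi$ and $\Psi(u)=\min\Psi+\frac12\|u-m\|_A^2$. By (10) and (11),
$$-\bar\Lambda(u)\le\tfrac12N(u)^2-\tfrac14\|u-m\|_{\bar A}^2+CR^2/\sqrt\ell\qquad(u\in\mathcal E). \tag{12}$$
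So $-\bar\Lambda\le13R^2$ on $\mathcal E$. At the center, $\Psi(m_j)=\min\Psi_j\le0$, so (11) gives $-\bar\Lambda(m_j)\ge-R^2$.

An affine function with these bounds is at most $14kR^2$ on the $k$-fold dilate of $\mathcal E$ about $m_j$, for $k\ge1$. Since $\|u-m_j\|_{\bar A}\le N(u)+2R$, we obtain
$$-\bar\Lambda(u)\le7R\,(N(u)+2R)\qquad(u\in\mathbb R^n). \tag{13}$$

*Step 4: regret.* Fix $u\in\mathcal X$ and let $r=N(u)$. By (8), we may use (5) in every step with
$$\lambda=\frac{\ell^{-3}}{2(r+2R)}.$$
The quadratic terms add up to $\eta\lambda\sum_i v_i^\top S_iv_i=\lambda K(r^2-\|u\|^2)$, and $\lambda K\|u\|^2\le\ell n^2$. The $\epsilon$ terms contribute at most $r+2R$. With (9),
$$\eta\sum_{i\le j}\rho_i(u)\le\frac{CR^2}{\ell}+r-\bar\Lambda(u)-\frac{\ell Rr^2}{2(r+2R)}. \tag{14}$$

If $r\ge R/4$, then $r+2R\le9r$. By (13) and (14),
$$\eta\sum_{i\le j}\rho_i(u)\le CRr-\ell Rr/18\le-Rr\le-R^2/4. \tag{15}$$

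If $r<R/4$, then $u\in\mathcal E$ by (6). By (12) and (14),
$$\eta\sum_{i\le j}\rho_i(u)\le R^2/32-\tfrac14\|u-m\|^2_{\bar A}+CR^2/\sqrt\ell .$$
This is at most $R^2/16$. If a restart follows, then $\|u-m\|_{\bar A}\ge N(m)-r\ge0.74R$, and it is at most $-R^2/10$.

*Step 5: the size of $\bar A$.* The left side of (15) is at least $-2\eta T$. Hence every $u\in\mathcal X$ has
$$N(u)\le\max(R/4,\,2\eta T/R)\le T.$$
For a unit vector $e$, both $\pm e$ lie in $\mathcal X$, so (6) gives $\|e\|_{\bar A}\le T$. This is the last part of (7), and the induction is complete. ∎

*Proof of Theorem 1.* Work on the event of Lemma 7. Since $|\rho|\le2$, an epoch that ends in a restart has at least $R^2/(20\eta)$ real steps. The total number of virtual steps is therefore at most $80T/\ell+4T/\ell<T$, and the algorithm never gives up.

Fix any $u\in\mathcal X$ and use $\Phi\le\Phi^\sharp$. By Lemmas 7(b) and 8, an epoch ending in a restart contributes at most
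$$-R^2/(10\eta)+C\sqrt{nT\ell}\le0$$
to $\sum_t\Phi_t(x_t,u)$. The final epoch contributes at most $R^2/(16\eta)+C\sqrt{nT\ell}\le R^2/\eta$. The argument for $o_t$ is identical. ∎

## 4 A Matching Lower Bound

The adversary hides a Gaussian comparator and centers each loss at its posterior mean. The loss is informative only very near that center. Elsewhere the comparator is concealed by deleting tangent planes, an idea taken from the wall function of Bubeck, Jiang, Lee, Li and Sidford [19].

*Proof of Theorem 2.* Rescale so that $\mathcal X=\sqrt n\,B$. Put
$$\alpha=\ell/n\le1/\ell,\qquad \beta=\frac{n^{3/2}}{2\ell\sqrt T}.$$

*The losses.* Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $B$ and to $0$ outside $2B$. Define
$$h_v(x)=\sqrt{1+\|x\|^2}-\alpha\,\chi(x)\langle v,x\rangle .$$
Call $v$ *regular* if $\alpha\|v\|^2\in[\frac14,2]$. For such $v$, the second term and its first two derivatives have norm at most $C\sqrt\alpha$, and they vanish outside $2B$. On $2B$ the first term has Hessian $\succeq5^{-3/2}I$. So $h_v$ is positive, convex and 2-Lipschitz.

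Let $f_v$ be the supremum of those affine minorants of $h_v$ whose value at $v$ is at most $0.9$. Then $f_v$ is nonnegative, convex and 2-Lipschitz, and $f_v(v)\le0.9$.

Call $x$ *typical* for $v$ if $|\langle x,v\rangle|\le\|x\|/10$. The tangent plane of $h_v$ at $x$, evaluated at $v$, equals
$$\frac{1+\langle x,v\rangle}{\sqrt{1+\|x\|^2}}-\alpha\chi(x)\|v\|^2-\alpha\langle v,x\rangle\langle\nabla\chi(x),v-x\rangle .$$
For typical $x\in B$, this is at most $1.1-0.25$. For typical $x\notin B$, it is at most $2^{-1/2}+0.1+C\alpha$, because $\nabla\chi(x)$ is parallel to $x$. Both numbers are below $0.9$. Hence
$$f_v(x)=h_v(x)\ge0.95\qquad\text{for regular }v\text{ and typical }x. \tag{16}$$

*An ideal experiment.* Draw $u\sim N(0,I/\ell)$ and independent $\zeta_t\sim N(0,1/\ell)$. Let $\mu_t$ be the posterior mean of $u$ before round $t$, and let $v_t=u-\mu_t$. Give the learner
$$y_t=\beta h_{v_t}(x_t-\mu_t)+\zeta_t,$$
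extending its strategy arbitrarily to observations outside $[-2,2]$.

Condition on the learner's internal randomness. Each observation is a known affine function of $u$ plus Gaussian noise, with slope of norm at most $2\alpha\beta$. The posterior is therefore $N(\mu_t,\Sigma_t)$, where $\Sigma_t\preceq I/\ell$ and
$$\operatorname{tr}\Sigma_t^{-1}\le n\ell+4T\alpha^2\beta^2\ell=2n\ell .$$
By Cauchy–Schwarz, $\operatorname{tr}\Sigma_t\ge n/(2\ell)$.

Given the past and $x_t$, we have $v_t\sim N(0,\Sigma_t)$. Gaussian tail bounds give the following in each round:

- $v_t$ is regular, except with probability $2e^{-cn}$;
- $x_t-\mu_t$ is typical for $v_t$, except with probability $2e^{-\ell/200}$;
- $|\zeta_t|\le1/2$, except with probability $2e^{-\ell/8}$.

With probability at least $1/2$, all three hold in every round. Regularity of $v_1=u$ implies $u\in\mathcal X$.

*The adversary.* It draws $u$ and the $\zeta_t$, and computes $\mu_t$ as in the ideal experiment. It uses the convex loss
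$$c_t(x)=\beta f_{v_t}(x-\mu_t)+\zeta_t,$$
with $F_t$ a subgradient map of $c_t$. If ever $v_t$ is not regular or $|\zeta_t|>1/2$, it uses the zero loss from then on. Since $\beta\sqrt n\le1/(2\ell)$ and $0\le f_{v_t}(x-\mu_t)\le1+4\sqrt n$ on $\mathcal X$, the bounds of Algorithm 1 hold.

On the event above, (16) shows that the actual game coincides with the ideal experiment. Then $\Phi_t(x_t,u)\ge\beta(0.95-0.9)$ in every round, so the regret is at least $\beta T/20=n^{3/2}\sqrt T/(40\ell)$. ∎

## 5 Conclusion & Future Work

Under bandit feedback, monotone maps and convex functions have the same minimax regret up to logarithms. This supports the thesis of [1] in a setting where its reduction to linear losses provably fails. It also separates path-integral regret, of order $\sqrt T$, from its linear upper bound, of order at least $T^{3/4}$.

Several questions remain. Our learner is centralized and observes the path integral, which individual payoffs in a game do not directly supply. We do not know whether the rate survives the restriction $o_t=x_{t-1}$ used in [2]. Our lower bound uses an adaptive adversary, and we have not tried to optimize the logarithms.

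## 6 Appendix

### 6.1 Proof of Lemma 7

Take $\epsilon$-nets of $5RB$ and of $\mathcal X$, each contained in the set it covers and of size at most $e^{n\ell}$. Write $\mathbb E_t$ for the conditional expectation in round $t$. All differences below are set to zero after the algorithm gives up.

(a) Fix a net point $u'$ and write $v=v_t(u')$. Consider the martingale differences
$$\langle\hat g_t-\mathbb E_t\hat g_t,v\rangle/R\qquad\text{and}\qquad v^\top(\hat S_t-\mathbb E_t\hat S_t)v/R^2,$$
each multiplied by the predictable indicator of $\|v\|\le11R$. They are bounded by $Cn\ell^3$. Their conditional variances are at most $C$, because $|y_t|\le2$ and the weights are fixed polynomials in $s$, $\langle z,v\rangle/R$ and $\langle\xi,v\rangle/R$.

Freedman's inequality with $r=2n\ell$ bounds each sum over a fixed interval by
$$C\big(\sqrt{nT\ell}+n^2\ell^4\big)\le C\sqrt{nT\ell}.$$
For a general $u$ as in the lemma, the nearest net point satisfies $\|v_t(u)-v_t(u')\|\le2T\epsilon$, so its indicators equal $1$ throughout $\mathcal I$. Replacing $u'$ by $u$, and the conditional means by $g_t,S_t$, changes the sums by at most $T^C\epsilon\le1$.

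(b) For a net point, apply Freedman's inequality to the differences $\Phi_t^\sharp(x_t,u')-\rho_t(u')$, which are bounded by $4$.

To pass to all $u$, we need continuity of the path integral in its endpoint. Let $F:\mathbb R^n\to B$ be the extension from Lemma 6. Fix $x,v,v'$ and $h\in(0,1)$, and put
$$p=x+\tau(v-x),\qquad p'=x+(\tau-h)(v'-x).$$
Then $p-p'=h(v-x)+(\tau-h)(v-v')$. For $\tau\in[0,\frac12]$, monotonicity and $\|F\|\le1$ give
$$\langle F(p),x-v\rangle\le\langle F(p'),x-v'\rangle+3\|v-v'\|/h .$$
Integrating in $\tau$,
$$\Phi^\sharp(x,v)\le\Phi^\sharp(x,v')+4h\|x-v'\|+3\|v-v'\|/h,$$
and the same holds with $v,v'$ exchanged.

All played points lie in $\frac12\mathcal Y$ in local coordinates, and $\operatorname{diam}\mathcal Y\le4T^2$. With $h=\sqrt\epsilon$, moving to the nearest net point changes both $\Phi^\sharp_t(x_t,u)$ and $\rho_t(u)$ by at most $CT^2\sqrt\epsilon\le1/T$. The same argument applies to $o_t$.

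A union bound over net points, intervals and the four sums gives failure probability at most $8T^2e^{-n\ell}\le\delta$. ∎

### 6.2 Proof of Proposition 3

(a) Let $h=T^{-1/4}$, let $\kappa(x)$ be $x/h$ clipped to $[-1,1]$, and set
$$F_\pm(x)=\tfrac14\big(\kappa(x)\pm(h-|x|)_+\big).$$
Both maps are nondecreasing. Their path integrals lie in $[-\frac12,\frac12]$ and differ by at most $h^2/2$.

Take $c_t=0$ and $y_t\in\{\pm1\}$. The relative entropy between the two transcripts is at most $Th^4/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

The linearized regrets are
$$L_\pm=\sum_tF_\pm(x_t)x_t+\Big|\sum_tF_\pm(x_t)\Big|.$$
They are nonnegative, as one sees by taking $u$ to be the zero of $F_\pm$. For every sequence of predictions,
$$L_++L_-\ge\tfrac12\sum_t\big(x_t\kappa(x_t)+(h-|x_t|)_+\big)\ge\tfrac38hT .$$
Hence $\mathbb E_+L_++\mathbb E_-L_-\ge\frac3{16}T^{3/4}$, and one of the two terms exceeds $T^{3/4}/11$.

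(b) Let $F_\pm(x)=\frac14(1\mp x_2,\ \pm x_1)$ and $c_t=0$. Both maps are monotone, and both give the feedback $\Phi(x,0)=x_1/4$. So the average prediction $\bar x$ has the same law under both. The regrets are
$$\frac T4\Big(\bar x_1+\sqrt{(1\mp\bar x_2)^2+\bar x_1^2}\Big).$$
Their mean is at least $\frac T4\big(\bar x_1+\sqrt{1+\bar x_1^2}\big)\ge\frac T4(\sqrt2-1)>T/10$. ∎
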